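# FRÉCHET REGRESSION OF COVARIANCE MATRICES IS TRACTABLE UP TO ITS UNIQUENESS THRESHOLD AND NP-HARD BEYOND IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fréchet regression predicts a manifold-valued response by minimizing a weighted sum of squared distances. Extrapolation makes some weights negative, and existing solvers then guarantee only a stationary point. We determine when the regression estimate itself can be computed, for $n\times n$ positive definite matrices with the affine-invariant metric. Suppose the responses have eigenvalues in $[e^{-r},e^{r}]$, and let $W_c(r)$ be the total negative weight up to which the estimate is always unique. Below $W_c(r)$, the objective has exactly one stationary point, and gradient descent approximates it to accuracy $\varepsilon$ in $O(n+\log(1/\varepsilon))$ iterations. For every fixed weight bound above $W_c(r)$, it is NP-hard to locate an estimate within distance $\delta\sqrt n$ for some $\delta>0$, although the identity matrix is always within $O(\sqrt n)$. Uniqueness, absence of spurious stationary points, and tractability therefore fail at the same point. The threshold has order $r^{-2}$ as $r\to0$, whereas convexity arguments reach only $r^{-2/3}$, and it is asymptotic to $1/(2r)$ as $r\to\infty$.

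## 1 INTRODUCTION

Fréchet regression (Petersen & Müller, 2019) fits a response in a metric space by minimizing $\sum_i w_i d^2(y,z_i)$, where the weights depend on a query and sum to one. Covariance matrices with the affine-invariant metric (Pennec et al., 2006) are a central example. With nonnegative weights, the fit is the Karcher mean, the solution of a geodesically convex problem (Karcher, 1977). Queries far from the observed predictors produce negative weights, and convexity is lost.

Recent algorithms address this signed problem directly. FRIDA (Zhou & Uribe, 2026) is a proximal difference-of-convex method for manifolds of bounded curvature. VERI-FRIDA (Anonymous, 2026), our starting point, makes it scalable through variance reduction. Nguyen & Uribe (2026) develop gradient methods for the Bures–Wasserstein metric. All of these guarantees concern stationarity, whereas the statistical estimator is a global minimizer. They leave open whether the two coincide, and whether another algorithm could do better when they do not.

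Uniqueness results give a partial answer. Sander (2016) and Dyer et al. (2016) prove that signed centers of mass are unique for sufficiently concentrated data. For data of small radius $r$, the convexity criterion of Dyer et al. permits negative weight of order $r^{-2/3}$. Theorem 6 in the arXiv version of Hüning & Wallner (2017) asserts uniqueness for all signed weights on Hadamard manifolds, but an example in Section 3 shows that a restriction is needed. On the computational side, Wasserstein barycenters (Altschuler & Boix-Adserà, 2022) and general quadratic programs on matrix manifolds (Lai et al., 2024) are NP-hard. Neither result applies to signed sums of squared affine-invariant distances.

We show that the limit of efficient computation is the limit of uniqueness. The model for such a statement is the hard-core lattice gas, where approximate counting becomes hard at the uniqueness threshold (Weitz, 2006; Sly, 2010). From that literature we borrow the plan of encoding MAX-CUT with copies of a two-phase gadget. Our contributions are as follows:

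- **Global computation below the threshold.** Uniqueness of the minimizer for all data forces uniqueness of the stationary point, with a dimension-free error bound. Gradient descent and VERI-FRIDA therefore converge to the regression estimate.
- **Inapproximability above the threshold.** Any fixed excess of negative weight makes the estimate NP-hard to approximate, even within a constant fraction of the trivial error.
- **Location of the threshold.** We determine its order for all $r$ and its exact asymptotics for large $r$.

## 2 PROBLEM FORMULATION AND GEOMETRIC SETTING

Let $\mathbb P_n$ be the set of real positive definite $n\times n$ matrices. We write $\|\cdot\|$, $\|\cdot\|_\infty$, and $\|\cdot\|_1$ for the Frobenius, operator, and trace norms. Set

$$L_Y(Z):=\log(Y^{-1/2}ZY^{-1/2}),\qquad d(Y,Z):=\|L_Y(Z)\|,\qquad d_\infty(Y,Z):=\|L_Y(Z)\|_\infty .$$

These are the affine-invariant and Thompson distances. The Thompson ball about $I$ is $\mathcal B_\rho:=\{Y:e^{-\rho}I\preceq Y\preceq e^{\rho}I\}$.

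For a finitely supported signed measure $\mu=\sum_{i=1}^m w_i\delta_{Z_i}$ with distinct atoms, define

$$f_\mu(Y):=\frac12\sum_i w_i\,d^2(Y,Z_i),\qquad W_-(\mu):=\sum_i\max\{-w_i,0\}.$$

The map $W_-$ is convex and subadditive. An *instance* is such a measure with total mass one. Let $\mathcal I(r,W)$ be the class of instances, in all dimensions, with support in $\mathcal B_r$ and $W_-\le W$.

Global Fréchet regression at a query $x$ uses the weights $w_i=m^{-1}[1+(x_i-\bar x)^\top\widehat\Sigma^{-1}(x-\bar x)]$. Every instance arises in this way. Equal weights correspond to $x=\bar x$. Otherwise, take the scalar predictors $x_i=mw_i-1$ and the query $x=\widehat\Sigma$.

We represent the velocity of the geodesic $t\mapsto Y^{1/2}e^{tE}Y^{1/2}$ by the symmetric matrix $E$, whose Riemannian norm is $\|E\|$. Write $\operatorname{ad}_XE:=[X,E]$ and $h(t):=(t/2)\coth(t/2)$, so that $1\le h(t)\le1+|t|/2$. The following facts are standard (see Bhatia, 2007).

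**Proposition 2.1**

*(a) Both distances are invariant under congruence and inversion, and $d_\infty(Y^t,Z^t)\le t\,d_\infty(Y,Z)$ for $t\in[0,1]$. Each $\mathcal B_\rho$ is compact, convex, and geodesically convex.*

*(b) $\|L_Y(Z)-L_Y(Z')\|\le d(Z,Z')$, and likewise for $\|\cdot\|_\infty$ and $d_\infty$.*

*(c) On $\mathcal B_\rho$, we have $d(Y,Z)\le e^{\rho}\|Y-Z\|\le e^{2\rho}\|\log Y-\log Z\|$, and likewise for $\|\cdot\|_\infty$ and $d_\infty$.*

*(d) The curve $X_t=\log(e^{-tE/2}e^Xe^{-tE/2})$ satisfies*

$$\dot X_t=-h(\operatorname{ad}_{X_t})E,\qquad \frac{d}{dt}\,\frac12d^2(e^{tE},e^X)=-\langle X_t,E\rangle. \tag{1}$$

By (1), with $X_i=L_Y(Z_i)$,

$$\operatorname{grad}f_\mu(Y)=-\sum_iw_iX_i,\qquad \operatorname{Hess}f_\mu(Y)=\sum_iw_i\,h(\operatorname{ad}_{X_i}). \tag{2}$$

For $\mu\in\mathcal I(r,W)$, part (b) with $Z'=I$ gives

$$\|\operatorname{grad}f_\mu(Y)-\log Y\|_\infty\le(1+2W)r. \tag{3}$$

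The triangle inequality gives $f_\mu(Y)=\frac12\|\log Y\|^2+O(1+\|\log Y\|)$, so sublevel sets are compact. Hence minimizers exist. By (3), all stationary points lie in $\mathcal B_{(1+2W)r}$. Minimizers are global unless stated otherwise.

## 3 THE THRESHOLD AND MAIN RESULTS

**LOSS OF UNIQUENESS:** Let $S_1=\operatorname{diag}(1,-1)$ and $S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Put weight $1+W$ at $I$ and weight $-W/2$ at each of $e^{\pm rS_1}$. The objective is invariant under conjugation by $S_1$, so a unique minimizer would be diagonal. On diagonal matrices the problem is Euclidean in $\log Y$, with solution $I$. However, the Hessian at $I$ has eigenvector $S_2$ with eigenvalue

$$1-W(r\coth r-1). \tag{4}$$

Uniqueness fails when (4) is negative. We define

$$W_c(r):=\sup\{W\ge0:\ \text{every }\mu\in\mathcal I(r,W)\text{ has exactly one minimizer}\}.$$

**THE PHASE TRANSITION:** This definition involves neither stationary points nor algorithms. Our main theorem shows that it governs both.

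**Theorem 3.1** *Fix $r>0$ and $W\ge0$.*

*(i) Tractability. If $W<W_c(r)$, every $\mu\in\mathcal I(r,W)$ has exactly one stationary point $Y^\star$. There are $\delta,\eta,C>0$, depending only on $(r,W)$, such that for every $Y\in\mathbb P_n$,*

$$\|\operatorname{grad}f_\mu(Y)\|_\infty\le\delta\quad\Longrightarrow\quad d(Y,Y^\star)\le C\|\operatorname{grad}f_\mu(Y)\|. \tag{5}$$

*For $\varepsilon\in(0,1)$, Riemannian gradient descent from $I$ with step size $\eta$ satisfies $d(Y_k,Y^\star)\le\varepsilon$ for all $k\ge C(n+\log(1/\varepsilon))$.*

*(ii) Hardness. If $W>W_c(r)$, there is $\delta>0$ such that both of the following tasks are NP-hard for rational instances in $\mathcal I(r,W)$ with $O(n)$ responses: approximating $\min f_\mu$ within $\delta n$, and finding a matrix within distance $\delta\sqrt n$ of a minimizer.*

By (3), the output $I$ has objective error $O(n)$ and distance error $O(\sqrt n)$. Thus, unless P = NP, efficient algorithms above the threshold improve on this trivial worst-case guarantee by at most a constant factor.

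The difficulty in (ii) is that the critical instances are unknown, and only the small excess $W-W_c$ is available to modify them. We first turn any failure of uniqueness into an instance with two separated wells. We then place many copies of it along the diagonal. With negative weights, block-diagonal data need not have a block-diagonal minimizer, so the copies can interact. We show that this interaction is weak by comparing with instances just *below* the threshold. The remaining weight suffices to suppress it and to encode the edges of a graph. The proofs are in Appendices A and B.

**Theorem 3.2** *For every $r>0$,*

$$\frac12\Big(\sqrt{1+2/r}-1\Big)\le W_c(r)\le\frac1{r\coth r-1}. \tag{6}$$

*Moreover,*

$$\frac32\le\liminf_{r\to0}r^2W_c(r)\le\limsup_{r\to0}r^2W_c(r)\le3,\qquad \lim_{r\to\infty}2r\,W_c(r)=1 .$$

Hence $W_c(r)$ is within a universal constant factor of $1/(r\coth r-1)$. In terms of the condition-number bound $\kappa=e^{2r}$, it is asymptotic to $1/\log\kappa$ as $\kappa\to\infty$. The proof is in Appendix C.

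**CONSEQUENCES:** The geometric and weight assumptions of Anonymous (2026) hold on $\mathbb P_n$ with center $I$, data radius $r\sqrt n$, and any search radius above $(1+2W)r\sqrt n$. Part (ii) therefore shows that those assumptions cannot yield an efficient global guarantee unless P = NP. Part (i) supplies a global guarantee throughout the range $W<W_c(r)$.

**Corollary 3.3 (VERI-FRIDA)** *Let $\mu\in\mathcal I(r,W)$ with $W<W_c(r)$. Under the parameter conditions of Corollaries 3.2–3.4 of Anonymous (2026), VERI-FRIDA converges to $Y^\star$ almost surely. For the variants with exact refreshes, the output $\widehat Y_K$ after $K$ steps satisfies $\mathbb E\min\{1,d^2(\widehat Y_K,Y^\star)\}=O(K^{-1})$.*

*Proof.* By (5), $\min\{1,d^2(Y,Y^\star)\}\le C'\|\operatorname{grad}f_\mu(Y)\|^2$ for all $Y$. The cited corollaries and Proposition B.17 of that paper show that the gradient norm tends to zero almost surely. With exact refreshes, they bound its expected square at the output by $O(K^{-1})$. ∎

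The link between uniqueness and stationary points also holds on general manifolds, including those of positive or mixed curvature. Appendix D proves the following.

**Proposition 3.4** *Let a manifold with geodesic balls $\overline B_r(c)\subset\overline B_R(c)$ satisfy Assumption 2.1 of Anonymous (2026), and let $(1+2W)r<R$. Suppose every instance in $\overline B_r(c)$ with $W_-<W$ has a unique minimizer over $\overline B_R(c)$. Then every such instance has exactly one stationary point in $\overline B_R(c)$.*

## 4 CONCLUSION

For covariance matrices with bounded spectrum, gradient methods compute Fréchet regression up to the uniqueness threshold, and no polynomial-time method handles all instances at a larger weight bound unless P = NP. The hardness is a worst-case statement in growing dimension. We have not found a closed form for $W_c(r)$, and we leave open the complexity at $W=W_c(r)$.

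## ORGANIZATION OF THE APPENDIX

Appendices A and B prove the two parts of Theorem 3.1. Appendix C proves Theorem 3.2, and Appendix D proves Proposition 3.4. The bounds (6) use only the example (4) and Lemma A.2, so we may use $0<W_c<\infty$ throughout. Constants $c,C>0$ may change between lines. They never depend on the dimension or the number of responses.

## A BELOW THE THRESHOLD

### A.1 Two-point instances

Every possible stationary point is the minimizer of a simple instance. For $a\ge0$ and $Y=e^V\in\mathcal B_{(1+2a)r}$, define

$$q_{Y,a}:=(1+a)\delta_{Z_+}-a\,\delta_{Z_-}\in\mathcal I(r,a),\qquad Z_\pm:=e^{\pm V/(1+2a)}.$$

**Lemma A.1 (Two-point growth)** *Let $q=q_{Y,a}$. If $Y,U\in\mathcal B_\rho$, then*

$$f_q(U)-f_q(Y)\ge\tfrac12e^{-4(\rho+r)}d^2(Y,U).$$

*In particular, $Y$ minimizes $f_q$, and the Hessian there is positive definite.*

*Proof.* Put $P=L_{Z_-}(Z_+)=2V/(1+2a)$ and $\Xi=L_{Z_-}(U)$. Then $L_{Z_-}(Y)=(1+a)P$. By Proposition 2.1(b),

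$$2f_q(U)\ge(1+a)\|\Xi-P\|^2-a\|\Xi\|^2=\|\Xi-(1+a)P\|^2-a(1+a)\|P\|^2 .$$

Equality holds at $U=Y$, where all matrices commute. Now apply Proposition 2.1(c), with radius $\rho+r$, after congruence by $Z_-^{-1/2}$. ∎

### A.2 Degeneracy produces competing minimizers

**Lemma A.2** *If an instance has positive definite Hessian at every stationary point, it has exactly one stationary point.*

*Proof.* Sublevel sets are compact and stationary points are isolated, so every negative gradient trajectory converges to a stationary point. Each of these is attracting. Their basins are disjoint open sets covering the connected space $\mathbb P_n$. ∎

**Lemma A.3 (Competing minimizers)** *Let $\mu$ be an instance in $\mathcal B_r$ with $W_-(\mu)<W$. Suppose its Hessian at some stationary point $Y$ is not positive definite. Then some instance in $\mathcal B_r$ with $W_-<W$ has at least two minimizers, one of which has positive definite Hessian.*

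*Proof.* Let $q=q_{Y,a}$ with $a=W_-(\mu)$, which is defined by (3). After replacing $\mu$ by a convex combination of $\mu$ and $q$, we may assume that the Hessian at $Y$ is positive semidefinite with a kernel vector $E\ne0$. Set

$$\Phi(s,X):=\tfrac12d^2(e^{sE},e^X),\qquad T(X):=\partial_s^3\Phi(0,X).$$

We claim that, on $L_Y(\mathcal B_r)$, the function $T$ is not a linear combination of $1$, the entries of $X$, and the entries of $h(\operatorname{ad}_X)$.

Otherwise, the identity extends to all symmetric $X$ by analyticity. Inversion invariance gives $\Phi(-s,-X)=\Phi(s,X)$, so $T$ is odd. Since $h$ is even, $T$ must then be linear. But $\nabla_X\Phi(s,0)=-sE$ gives $\nabla T(0)=0$, so $T\equiv0$.

With $X_t$ as in (1), we have $\Phi(t+s,X)=\Phi(s,X_t)$. Hence every $\Phi(\cdot,X)$ is a quadratic polynomial. Its leading coefficient is $\|E\|^2/2$ by the triangle inequality. Summing over the responses gives $\operatorname{Hess}f_\mu(Y)[E,E]=\|E\|^2$. This contradicts the choice of $E$ and proves the claim.

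By linear algebra, there is therefore a finitely supported signed measure $\pi$ on $\mathcal B_r$ such that:

- $\pi$ has total mass zero;
- the gradient and Hessian of $f_\pi$ vanish at $Y$;
- the third derivative of $f_\pi$ along the geodesic in direction $E$ is nonzero at $Y$.

Add a small multiple of $\pi$ to $\mu$ to obtain $\mu_0$ with $W_-(\mu_0)<W$ and nonzero third derivative in that direction. Then $Y$ is stationary for $\mu_0$ with positive semidefinite Hessian, but it is not a minimizer.

Let $\mu_t=(1-t)\mu_0+tq$. The set of $t\in[0,1]$ for which $Y$ minimizes $f_{\mu_t}$ is closed, contains $1$, and excludes $0$. At its least element $t_*>0$, the Hessian at $Y$ is positive definite. Thus $Y$ is the only stationary point in a fixed neighborhood for all $t$ near $t_*$. As $t\uparrow t_*$, minimizers of $f_{\mu_t}$ stay outside this neighborhood and inside a compact set. Any limit point is a second minimizer for $\mu_{t_*}$. ∎

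**Corollary A.4 (Quadratic growth)** *Let $W<W_c$ and $\mu\in\mathcal I(r,W)$. Then $\mu$ has exactly one stationary point $Y$, and the Hessian there is positive definite. If $Y,U\in\mathcal B_\rho$, then*

$$f_\mu(U)-f_\mu(Y)\ge c(r,W,\rho)\,d^2(Y,U).$$

*Proof.* The first assertion follows from Lemmas A.2 and A.3 and the definition of $W_c$. Let $q=q_{Y,W}$ and $\tau=(W_c-W)/(2+4W)$. The instance $\mu'=(1+\tau)\mu-\tau q$ has negative mass at most $W+\tau(1+2W)<W_c$ and is stationary at $Y$. Hence $Y$ minimizes $f_{\mu'}$. Now use $f_\mu=(f_{\mu'}+\tau f_q)/(1+\tau)$ and Lemma A.1. ∎

### A.3 Correcting a small gradient and a small excess weight

The next lemma is used on both sides of the threshold. Appendix B needs its error to be linear in $\theta$.

**Lemma A.5 (Recentering)** *Let $0\le W\le W_c$, $0<\theta\le1$, and $\mu\in\mathcal I(r,W+\theta)$. Suppose $Y\in\mathcal B_\rho$ and $G=\operatorname{grad}f_\mu(Y)$ satisfies $\|G\|_\infty\le\theta$. Then there is an instance $\mu'$ that is stationary at $Y$, has $W_-(\mu')\le W$, and is supported in a Thompson ball of radius $r$ with center in $\mathcal B_\rho$. For all $U\in\mathcal B_\rho$, it satisfies*

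$$f_\mu(U)-f_\mu(Y)\ge f_{\mu'}(U)-f_{\mu'}(Y)-\|G\|\,d(Y,U)-C\theta\,d^2(Y,U), \tag{7}$$

*where $C$ depends only on $r$ and $\rho$.*

*Proof.* Rescale the positive and negative weights so that each total decreases by $\max\{W_-(\mu)-W,0\}$. The new weights $w_i'$ sum to one and satisfy $\sum_i|w_i-w_i'|\le2\theta$. Put $X_i=L_Y(Z_i)$ and $G'=-\sum_iw_i'X_i$. Then $\|G'\|_\infty\le C\theta$, and Proposition 2.1(c) gives

$$d_\infty(e^{X_i+G'},Y^{-1})\le r+C_0\theta .$$

Set $t=C_0\theta/(r+C_0\theta)$ and

$$Z_i':=Y^{1/2}e^{(1-t)(X_i+G')}Y^{1/2},\qquad \mu':=\sum_iw_i'\delta_{Z_i'} .$$

By (2), $Y$ is stationary for $\mu'$. By Proposition 2.1(a), $d_\infty(Z_i',Y^t)\le(1-t)(r+C_0\theta)=r$. Also, $d_\infty(Z_i,Z_i')\le C\theta$.

For $U\in\mathcal B_\rho$, the matrices $L_U(Z_i)$ and $L_U(Z_i')$ are therefore bounded in operator norm and differ by at most $C\theta$. The same holds for the self-adjoint operators $\operatorname{ad}_{L_U(Z_i)}$ and $\operatorname{ad}_{L_U(Z_i')}$.

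On a bounded interval, $h$ agrees with a smooth compactly supported function. Such a function is operator Lipschitz, by Fourier inversion and the bound $\|e^{i\omega A}-e^{i\omega B}\|_\infty\le|\omega|\|A-B\|_\infty$. Thus (2) bounds the Hessian of $f_\mu-f_{\mu'}$ by $C\theta$ throughout $\mathcal B_\rho$. The gradient of this difference at $Y$ is $G$. Taylor's formula along the geodesic from $Y$ to $U$ gives (7). ∎

By congruence invariance, Corollary A.4 applies to $\mu'$ whenever $W<W_c$, with $2\rho$ in place of $\rho$.

### A.4 Proof of Theorem 3.1(i)

Corollary A.4 gives the unique stationary point. Write $f=f_\mu$, $\rho_0=(1+2W)r$, and $\rho=2\rho_0$. Suppose $G=\operatorname{grad}f(Y)$ has $\|G\|_\infty\le\delta\le\min\{1,\rho_0\}$. Then $Y\in\mathcal B_\rho$ by (3). Lemma A.5 and Corollary A.4 give

$$0\ge f(Y^\star)-f(Y)\ge(c-C\delta)\,d^2(Y,Y^\star)-\|G\|\,d(Y,Y^\star).$$

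For small $\delta$, this proves (5) and also $f(Y)-f(Y^\star)\le C\|G\|^2$. If instead $\|G\|_\infty>\delta$, then $\|G\|>\delta$. Hence, for all $Y$,

$$\|\operatorname{grad}f(Y)\|^2\ge c\min\{1,f(Y)-f(Y^\star)\}. \tag{8}$$

The gradient step is $Y_{\rm new}=Y^{1/2}e^{-\eta G}Y^{1/2}$. Take $\eta\le1$ with $e^{6\eta\rho_0}\le2$. For $Y\in\mathcal B_\rho$, (3) and Proposition 2.1(c) give

$$d_\infty(Y_{\rm new},Y^{1-\eta})=d_\infty(e^{-\eta G},e^{-\eta\log Y})\le2\eta\rho_0=\eta\rho .$$

Thus the iterates remain in $\mathcal B_\rho$, where the Hessian is bounded by a constant. For small $\eta$, each step decreases $f$ by at least $\eta\|G\|^2/2$.

By (8), the gaps $\Delta_k=f(Y_k)-f(Y^\star)$ satisfy $\Delta_{k+1}\le\Delta_k-c\min\{1,\Delta_k\}$. Since $\Delta_0\le Cn$, they fall below one in $O(n)$ steps and then decay geometrically. Corollary A.4 converts this into the distance bound. ∎

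Each step evaluates matrix functions on a fixed spectral interval and amplifies rounding errors by a bounded factor. Polynomially many bits of precision therefore suffice.

## B ABOVE THE THRESHOLD

Fix $\rho=(3+2W_c)r$. By (3), all minimizers of instances in $\mathcal I(r,W_c+1)$ lie in $\mathcal B_\rho$.

### B.1 Near-critical blocks almost decouple

Given a partition of the coordinates, let $\mathcal D$ be the set of block-diagonal positive definite matrices. Let $\bar Y$ denote the block-diagonal part of $Y$. If $Y\in\mathcal B_\rho$, then $\bar Y\in\mathcal B_\rho$.

**Lemma B.1 (Decoupling)** *For every $\eta>0$ there are $\epsilon,\alpha\in(0,1]$, independent of the dimension and the partition, with the following property. If $\mu\in\mathcal I(r,W_c+\epsilon)$ is supported in $\mathcal D$, then $f=f_\mu$ and $f_{\mathcal D}=\min_{\mathcal D}f$ satisfy*

$$f(Y)\ge f_{\mathcal D}+\alpha\big(f(\bar Y)-f_{\mathcal D}\big)-\eta\|Y-\bar Y\|^2\qquad\text{for all }Y\in\mathcal B_\rho. \tag{9}$$

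*Proof.* Write $D=\|Y-\bar Y\|$. At $U\in\mathcal B_\rho$, the Euclidean second derivative of $f$ in direction $U^{1/2}EU^{1/2}$ is

$$\operatorname{Hess}f(U)[E,E]-\langle\operatorname{grad}f(U),E^2\rangle .$$

By (2) and (3), its absolute value is at most $C\|E\|^2$. The gradient at a point of $\mathcal D$ is block diagonal, so the first derivative at $\bar Y$ in direction $Y-\bar Y$ vanishes. Therefore

$$f(Y)\ge f(\bar Y)-C_1D^2. \tag{10}$$

It suffices to prove

$$f(Y)\ge f_{\mathcal D}-\tfrac\eta2D^2, \tag{11}$$

because averaging (10) and (11) with weights $\alpha=\min\{1,\eta/(2C_1)\}$ and $1-\alpha$ gives (9). We may assume $f(Y)<f_{\mathcal D}$, so that $f(\bar Y)-f_{\mathcal D}\le C_1D^2$.

We look for a nearly stationary point close to $\bar Y$, using a discrete form of the monotonicity trick of Struwe (1988). For $0\le j\le J$, let $\theta_j=2^{-j}\theta_0$, and let $U_j$ minimize $f+\frac{\theta_j}2d^2(\cdot,\bar Y)$ over $\mathcal D$. Denote the minimum value by $\phi_j$, and put $d_j=d(U_j,\bar Y)$. Then

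$$f_{\mathcal D}\le\phi_j\le f(\bar Y),\qquad \phi_{j+1}\le\phi_j-\theta_jd_j^2/4 .$$

Hence some $j<J$ satisfies $\theta_jd_j^2\le4C_1D^2/J$.

For this $j$, optimality gives $G:=\operatorname{grad}f(U_j)=\theta_jL_{U_j}(\bar Y)$, since both sides are block diagonal. It follows that

$$(1+\theta_j)\log U_j=(\log U_j-G)+\theta_j\big(L_{U_j}(\bar Y)+\log U_j\big).$$

Both parentheses on the right have operator norm at most $\rho$, by (3) and Proposition 2.1(b). Thus $U_j\in\mathcal B_\rho$. Moreover, $\|G\|_\infty\le2\rho\theta_j$ and $\|G\|=\theta_jd_j$.

Set $\epsilon=\theta_J$, and take $\theta_0\le\min\{W_c,1/(2+2\rho)\}$. Apply Lemma A.5 at $U_j$, with $W=W_c-\theta_j$ and $\theta=(2+2\rho)\theta_j$. The resulting instance is below the threshold, so $U_j$ is its minimizer. Since $d(U_j,Y)\le d_j+e^\rho D$, inequality (7) yields

$$f(Y)\ge f(U_j)-C\theta_j(d_j^2+D^2)\ge f_{\mathcal D}-C(J^{-1}+\theta_0)D^2 .$$

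Here $C$ depends only on $r$. Taking $J$ large and $\theta_0$ small proves (11). ∎

### B.2 A gadget with two wells

**Lemma B.2 (Two wells)** *For every $\epsilon\in(0,1]$ there are a dimension $p$ and distinct $Y^+,Y^-\in\mathcal B_\rho\subset\mathbb P_p$ with the following property. For every open $\mathcal N\supset\{Y^+,Y^-\}$ and every $\zeta\in(0,1)$, there are a rational $\nu\in\mathcal I(r,W_c+\epsilon)$ and $b\in(0,1]$ such that $g=f_\nu$ and $g^\star=\min g$ satisfy*

$$g(Y^\pm)\le g^\star+\zeta b,\qquad g\ge g^\star+b\ \text{ on }\mathcal B_\rho\setminus\mathcal N. \tag{12}$$

*Proof.* By the definition of $W_c$, some instance with $W_-<W_c+\epsilon$ has several minimizers. Lemmas A.2 and A.3 then give such an instance $\mu$ whose compact set of minimizers $\mathcal K$ has an isolated point $Y^+$.

Write $V=\log Y$ and $V^\pm=\log Y^\pm$. Choose $Y^-\in\mathcal K\setminus\{Y^+\}$ to minimize $\|V^--V^+\|$. The function

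$$u(Y):=\tfrac14\big(\|V-V^+\|^2+\|V-V^-\|^2-\|V^+-V^-\|^2\big)$$

vanishes at $Y^\pm$ and is positive on the rest of $\mathcal K$. Choose $a\in(0,1]$ with $u\ge3a$ on $\mathcal K\setminus\mathcal N$.

Up to a constant, $u=\frac12\|V\|^2-\langle V,M\rangle$, where $M=(V^++V^-)/2$. Let $\sigma=\delta_I+t^{-1}(\delta_{e^{tM}}-\delta_I)$. By (1), for small $t>0$ the function $f_\sigma$ differs from $u$ on $\mathcal B_\rho$ by a constant and an error of at most $\zeta a/4$. Fix such a $t$ with $e^{tM}\in\mathcal B_r$.

By compactness, for small $\lambda>0$ the function

$$v:=\frac{1-\lambda}{\lambda}(f_\mu-\min f_\mu)+u$$

is at least $-\zeta a/4$ on $\mathcal B_\rho$ and at least $2a$ on $\mathcal B_\rho\setminus\mathcal N$. It vanishes at $Y^\pm$.

Let $\nu=(1-\lambda)\mu+\lambda\sigma$, with $\lambda$ also small enough that $W_-(\nu)<W_c+\epsilon$. Up to a constant, $f_\nu/\lambda$ is within $\zeta a/4$ of $v$. With $b=\lambda a$, we obtain (12) with the stronger bounds $3\zeta b/4$ and $3b/2$. This slack allows a rational approximation of the weights and responses. ∎

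### B.3 Commutator penalties

Fix $s\in(0,r]$ with $e^s$ rational. For a symmetric $n\times n$ matrix $A$ with $A^2=I$, define

$$\pi_A:=\delta_{e^{sA}}+\delta_{e^{-sA}}-2\delta_I,\qquad P_A:=f_{\pi_A}-s^2n .$$

The measures $\pm\pi_A$ have total mass zero and negative mass two. Their atoms are rational when $A$ is, since $e^{\pm sA}=\cosh(s)I\pm\sinh(s)A$. The function $P_A(Y)$ is additive over simultaneous direct sums of $A$ and $Y$.

**Lemma B.3** *There are $c_0,C>0$ such that, for $Y,U\in\mathcal B_\rho$,*

$$c_0\|[Y,A]\|^2\le P_A(Y)\le C\|[Y,A]\|^2,\qquad |P_A(Y)-P_A(U)|\le2s\sqrt n\,d(Y,U).$$

*Proof.* Let $X_t=\log(e^{-tA/2}Ye^{-tA/2})$. By (1) and $\|A\|^2=n$,

$$P_A(Y)=\int_{-s}^s(s-|t|)\,\big\langle A,(h(\operatorname{ad}_{X_t})-1)A\big\rangle\,dt .$$

The eigenvalues of $X_t$ lie in $[-\rho-s,\rho+s]$. On this interval, $h(x-y)-1$ is comparable to $(e^x-e^y)^2$. In an eigenbasis of $X_t$, the inner product is therefore comparable to $\|[e^{X_t},A]\|^2$. Since $[e^{X_t},A]=e^{-tA/2}[Y,A]e^{-tA/2}$, the first assertion follows. For the second, (2) and Proposition 2.1(b) give $\|\operatorname{grad}P_A\|\le2s\sqrt n$. ∎

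### B.4 Proof of Theorem 3.1(ii)

We use the following result (Berman & Karpinski, 1999; Alimonti & Kann, 2000). There is $\xi>0$ such that it is NP-hard to approximate, within $\xi N$, the maximum cut $\operatorname{mc}(\Gamma)$ of an $N$-vertex graph $\Gamma$ of maximum degree three.

*Constants.* We may assume $\omega:=W-W_c\le1$. The following choices are made in order, independently of $\Gamma$.

1. Choose a rational $\beta\in(0,\omega/6]$, and set $\eta=c_0\beta$. Lemma B.1 gives $\alpha$ and $\epsilon$. Decrease $\epsilon$ so that $\epsilon\le\omega/3$.

2. Lemma B.2 gives $p$ and $Y^\pm$. Let $\Pi$ swap two blocks of size $p$, and put $\psi(U,U')=P_\Pi(U\oplus U')$. This function is continuous and symmetric. By Lemma B.3, it is nonnegative and vanishes exactly when $U=U'$. Let $\psi_0=\psi(Y^+,Y^-)>0$, let $\psi_1$ be the maximum of $\psi$ on $\mathcal B_\rho\times\mathcal B_\rho$, and put $\xi'=\xi\psi_0/10$.

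3. Choose disjoint open neighborhoods $\mathcal N^\pm$ of $Y^\pm$ so that $\psi$ is within $\xi'$ of $\psi(Y^\sigma,Y^{\sigma'})$ on each $\mathcal N^\sigma\times\mathcal N^{\sigma'}$.

4. Put $C_2=10se^\rho\sqrt p$. Choose $\tau>0$ with $10\tau\le\omega/3$, $3\psi_1\tau\le\alpha$, and $\tau C_2^2\le4\eta\xi'$.

5. Apply Lemma B.2 with $\mathcal N=\mathcal N^+\cup\mathcal N^-$ and $\zeta\le\tau\xi'/2$ to obtain $\nu$ and $b$. Choose a rational $\gamma\in[\tau b/2,\tau b]$.

*The instance.* Let $n=Np$, with one block for each vertex. Replace each response $Z$ of $\nu$ by $Z\oplus\cdots\oplus Z$, and call the resulting objective $g_N$. Then $g_N(Y_1\oplus\cdots\oplus Y_N)=\sum_jg(Y_j)$, so its minimum over $\mathcal D$ is $Ng^\star$.

Let $(\sigma_{kj})$ be a Sylvester–Hadamard matrix of order $N'\in[N,2N)$. Define

$$A_k:=\bigoplus_{j=1}^N\sigma_{kj}I_p,\qquad Q:=\frac1{N'}\sum_{k=1}^{N'}P_{A_k}.$$

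Orthogonality of the columns gives $\frac1{N'}\sum_k\|[Y,A_k]\|^2=2\|Y-\bar Y\|^2$. By Lemma B.3, on $\mathcal B_\rho$ the function $Q$ vanishes at block-diagonal matrices and satisfies $\beta Q(Y)\ge2\eta\|Y-\bar Y\|^2$.

Greedily partition the edges of $\Gamma$ into five matchings. Let $\Pi_l$ swap the blocks paired by the $l$th matching and fix the others. For $R:=\sum_{l=1}^5P_{\Pi_l}$ and $Y\in\mathcal B_\rho$ with diagonal blocks $Y_j$,

$$R(\bar Y)=\sum_{\{i,j\}\in E(\Gamma)}\psi(Y_i,Y_j),\qquad |R(Y)-R(\bar Y)|\le C_2\sqrt N\,\|Y-\bar Y\|.$$

Now set

$$F:=g_N+\beta Q-\gamma R .$$

Up to an explicit additive constant, $F$ is the objective of a rational instance in $\mathcal B_r$ with $O(N)$ responses, constructed in polynomial time. Its negative mass is at most $W_c+\epsilon+2\beta+10\gamma\le W$. In particular, its minimizers lie in $\mathcal B_\rho$.

*Upper bound.* Assign the blocks $Y^+$ and $Y^-$ according to a maximum cut. By (12) and $\zeta b\le\gamma\xi'$,

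$$\min F\le Ng^\star-\gamma\psi_0\operatorname{mc}(\Gamma)+\gamma\xi'N .$$

*Lower bound.* Let $Y\in\mathcal B_\rho$ and $D=\|Y-\bar Y\|$. Suppose $k$ diagonal blocks of $Y$ lie outside $\mathcal N$. They meet at most $3k$ edges, and the other blocks define a partial cut. Since $\Gamma$ has at most $3N/2$ edges,

$$R(\bar Y)\le\psi_0\operatorname{mc}(\Gamma)+\tfrac32\xi'N+3\psi_1k .$$

Lemma B.1 and (12) give $g_N(Y)\ge Ng^\star+\alpha bk-\eta D^2$. Therefore

$$F(Y)\ge Ng^\star-\gamma\psi_0\operatorname{mc}(\Gamma)-\tfrac32\gamma\xi'N+(\alpha b-3\gamma\psi_1)k+\big(\eta D^2-\gamma C_2\sqrt N D\big).$$

The coefficient of $k$ is nonnegative. The last parenthesis is at least $-\gamma^2C_2^2N/(4\eta)\ge-\gamma\xi'N$. Combining the two bounds,

$$\big|\min F-Ng^\star+\gamma\psi_0\operatorname{mc}(\Gamma)\big|\le\tfrac14\gamma\psi_0\,\xi N .$$

*Recovering the cut value.* Set $\delta_0=\gamma\psi_0\xi/(4p)$. An approximation of $\min F$ within $\delta_0n$ determines $\operatorname{mc}(\Gamma)$ within $\xi N/2$. Fixed rational approximations of $g^\star$, $\psi_0$, and $s^2$ keep the total error below $\xi N$. This proves the first assertion.

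Within distance $\sqrt n$ of a minimizer, (3) gives $\|\operatorname{grad}F\|\le(2\rho+1)\sqrt n$. Take $\delta=\min\{1,\delta_0/(4\rho+2)\}$. A matrix within distance $\delta\sqrt n$ of a minimizer then has objective gap at most $\delta_0n/2$. Its objective value can be evaluated within $\delta_0n/2$ in polynomial time, which proves the second assertion. ∎

## C LOCATION OF THE THRESHOLD: PROOF OF THEOREM 3.2

### C.1 Bounds for all radii

The upper bound in (6) follows from (4). For the lower bound, (3) gives $\|X_i\|_\infty\le2(1+W)r$ at any stationary point of $\mu\in\mathcal I(r,W)$. By (2) and $1\le h(t)\le1+|t|/2$, the Hessian there is at least $1-2rW(1+W)$. Lemma A.2 gives uniqueness whenever this is positive, which proves (6).

### C.2 Large radius

Fix $\delta>0$. For large $r$, set $W=(1+\delta)/(2r)$, $k=\sqrt r$, and $x=W(2r-k)/(1+W)$. Then $x\to1+\delta$. Put weight $-W$ at $e^{(2r-k)S_1}$ and weight $(1+W)/2$ at each of $e^{X_\pm}$, where

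$$X_\pm=xS_1\pm\sqrt{k^2-x^2}\,S_2 .$$

All three responses are within Thompson distance $r$ of $e^{(r-k)S_1}$, and $I$ is stationary.

On traceless symmetric matrices, $h(\operatorname{ad}_{X_\pm})$ has eigenvalue $1$ along $X_\pm$ and eigenvalue $h(2k)\le1+k$ in the orthogonal direction. The Hessian at $I$ in the unit direction $S_2/\sqrt2$ is therefore at most

$$(1+W)(1+x^2/k)-W(2r-k)\longrightarrow-\delta .$$

After a congruence, Corollary A.4 shows that $W_c\le W$ for large $r$. Together with (6), this gives $2rW_c(r)\to1$.

### C.3 Small radius

The upper limit follows from (6). For the lower limit, we work in the coordinates $V=\log Y$.

**Lemma C.1** *Let $r\le1$, and let $A,V,E$ be symmetric with $\|A\|_\infty\le r$ and $\|V\|_\infty\le4/r$. Then, with an absolute constant $C$,*

$$\Big|\,\partial_u^2\big|_{u=0}\,\tfrac12d^2(e^{V+uE},e^A)-\|E\|^2\Big|\le\tfrac13r^2e^{C\sqrt r}\,\|E\|^2 .$$

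*Proof.* Let $X_t=\log(e^{-tA/2}e^{V+uE}e^{-tA/2})$ and $H(X)=h(\operatorname{ad}_X)A$. By (1),

$$\dot X_t=-H(X_t),\qquad \tfrac12d^2(e^{V+uE},e^A)=\tfrac12\|V+uE\|^2-\int_0^1\langle A,X_t\rangle\,dt. \tag{13}$$

At $u=0$, we have $\|X_t\|_\infty\le5/r$ for $t\in[0,1]$.

Let $\varrho(\omega)=\pi/\sinh^2(\pi\omega)=4\pi\sum_{k\ge1}ke^{-2\pi k\omega}$. Termwise integration and the expansion $h(t)=1+\sum_{k\ge1}2t^2/(t^2+4\pi^2k^2)$ give

$$h(t)=1+\int_0^\infty(1-\cos\omega t)\,\varrho(\omega)\,d\omega,\qquad \int_0^\infty\omega^2\varrho(\omega)\,d\omega=\frac16 .$$

Hence, with $K_\omega(X)=e^{i\omega X}Ae^{-i\omega X}$ and entrywise real parts,

$$H(X)=A+\int_0^\infty\big(A-\operatorname{Re}K_\omega(X)\big)\varrho(\omega)\,d\omega .$$

Let $|\cdot|$ denote either the Frobenius or the trace norm. Duhamel's formula gives

$$\mathrm DK_\omega(X)[U]=i\int_0^\omega e^{i(\omega-v)\operatorname{ad}_X}\big[U,e^{iv\operatorname{ad}_X}A\big]\,dv .$$

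This has norm at most $2\omega r|U|$. It differs from the purely imaginary matrix $i\omega[U,A]$ by at most $4\omega^2r\|X\|_\infty|U|$. Its real part is thus bounded by the geometric mean of these two quantities. Since $\omega^{3/2}\varrho(\omega)$ is integrable,

$$|\mathrm DH(X)[U]|\le C\sqrt r\,|U|\qquad\text{whenever }\|X\|_\infty\le5/r .$$

Duhamel's formula and Hölder's inequality also give $\|\mathrm De^{i\omega X}[U]\|\le\omega\|U\|$ and $\|\mathrm D^2e^{i\omega X}[U,U]\|_1\le\omega^2\|U\|^2$. By the product rule, $\|\mathrm D^2K_\omega[U,U]\|_1\le4\omega^2r\|U\|^2$. Therefore

$$\|\mathrm D^2H(X)[U,U]\|_1\le\tfrac23r\|U\|^2 .$$

Let primes denote $u$-derivatives at zero. Then $X_0'=E$, $X_0''=0$, and

$$\dot X_t'=-\mathrm DH[X_t'],\qquad \dot X_t''=-\mathrm DH[X_t'']-\mathrm D^2H[X_t',X_t'].$$

Grönwall's inequality gives $\|X_t'\|\le e^{C\sqrt r}\|E\|$ and then $\|X_t''\|_1\le\frac23rt\,e^{C\sqrt r}\|E\|^2$. Differentiate (13) twice and use $|\langle A,X_t''\rangle|\le r\|X_t''\|_1$. ∎

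Now fix $a\in(0,3/2)$ and let $W=a/r^2$. For $r\le1$, every stationary point of $\mu\in\mathcal I(r,W)$ has $\|V\|_\infty\le4/r$. By Lemma C.1, the coordinate Hessian there is at least

$$1-\tfrac13(1+2W)r^2e^{C\sqrt r},$$

which is positive for small $r$. Definiteness of the Hessian at a stationary point does not depend on the coordinates. Lemma A.2 therefore gives $W_c(r)\ge a/r^2$ for small $r$, completing the proof of Theorem 3.2. ∎

## D GENERAL MANIFOLDS: PROOF OF PROPOSITION 3.4

Under the cited assumption, $\overline B_R(c)$ lies in a strongly convex normal ball on which logarithms are smooth. Lemma B.4 of Anonymous (2026) shows that the outward radial derivative of $f_\mu$ is positive wherever $(1+2W_-)r<d(c,\cdot)\le R$. Thus stationary points lie in $\overline B_{(1+2W_-)r}(c)$, and minimizers over $\overline B_R(c)$ are stationary.

Let $y$ be stationary for $\mu$, and put $a=W_-(\mu)<W$. Define

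$$z_\pm=\operatorname{Exp}_c\big(\pm\operatorname{Log}_cy/(1+2a)\big),\qquad q=(1+a)\delta_{z_+}-a\delta_{z_-},\qquad \ell=d(z_+,z_-).$$

For any $y'$, with $u=d(y',z_+)$, the triangle inequality gives

$$2f_q(y')\ge(1+a)u^2-a(u+\ell)^2\ge-a(1+a)\ell^2=2f_q(y).$$

Let $\mu_t=(1-t)q+t\mu$. The point $y$ is stationary for every $\mu_t$. The set of $t\in[0,1]$ for which it is the minimizer is closed and contains $0$. We show that this set is also open in $[0,1]$.

Let $t_0$ belong to it. Choose $z_1,\dots,z_k\in\overline B_r(c)$ so that the vectors $\operatorname{Log}_yz_j-\operatorname{Log}_yc$ form a basis of the tangent space at $y$. For $(t,v)$ near $(t_0,0)$ in $\mathbb R^{1+k}$, the instance $\mu_t+\sum_jv_j(\delta_{z_j}-\delta_c)$ has $W_-<W$. Its unique minimizer $y(t,v)$ is continuous by compactness, and $y'=y(t,v)$ satisfies

$$\operatorname{grad}f_{\mu_t}(y')=\sum_jv_j\big(\operatorname{Log}_{y'}z_j-\operatorname{Log}_{y'}c\big).$$

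For $y'$ near $y$, this equation determines $v$ from $(t,y')$. Hence $(t,v)\mapsto(t,y(t,v))$ is continuous and injective near $(t_0,0)$. By invariance of domain, its image contains $(t,y)$ for every $t$ near $t_0$. The displayed equation then forces $v=0$, so $y$ minimizes $f_{\mu_t}$.

By connectedness, $y$ minimizes $f_{\mu_1}=f_\mu$. Every stationary point is therefore the unique minimizer. ∎
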